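\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}

\title{\LARGE \bf Global Stability of Fictitious Play \\ with Time-Invariant Frequency Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean dynamic of stochastic fictitious play with a constant step size $\eta$ in two-action games between an Attacker and a Defender. Nguyen, Alpcan, and Ba\c{s}ar computed the threshold $\eta_0$ for local stability of the equilibrium and left global stability open. We prove that in every such game the equilibrium is globally asymptotically stable for $\eta\le\eta_0/4$. The same holds for all $\eta\le\eta_0$ provided that $\eta\le c_*\delta^2$, where $\delta$ is the smallest equilibrium probability and $c_*$ is an absolute constant. Thus, for any fixed payoff matrices, $\eta_0$ is the exact global threshold once the entropy weights are small. The order $\delta^2$ is optimal: at a larger constant multiple of $\delta^2$, a locally stable equilibrium can fail to be globally stable. If one player has a third action, no fixed fraction of the local threshold guarantees convergence.
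\end{abstract}

\section{Introduction}

Fictitious play (FP) lets the two sides of a repeated security game learn without knowing each other's payoffs. Each side keeps an estimate of the opponent's mixed strategy and responds to it. In the time-invariant frequency update (TIFU-FP) of Nguyen, Alpcan, and Ba\c{s}ar \cite{nab}, the latest observation always enters the estimate with the same weight $\eta$. Their main theorem gives the value $\eta_0$ at which the equilibrium of the mean dynamic loses local stability. The process, however, starts from a pair of pure actions, so a local result does not say whether it converges. Conditions for global stability are listed as an open problem in \cite{nab}.

In this paper we ask how far the local threshold governs the global behavior. It always does so up to a factor of four (Theorem \ref{thm:all}). It does so exactly when $\eta$ is small compared with the square of the smallest equilibrium probability (Theorem \ref{thm:exact}), and this covers every game at small entropy weights (Corollary \ref{cor}). That condition is optimal up to a constant (Theorem \ref{thm:counter}).

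Stochastic FP with vanishing step sizes is analyzed in \cite{bh,hs}, and constant weights are considered in \cite{bhh,psgf}. The closest global results are those of Zhao and Zhu \cite{zz} and Sokota et al.\ \cite{mmd} on regularized zero-sum games; a contraction criterion for large entropy weights is given in \cite{wang}. These results depend on the largest slopes of the best responses, whereas $\eta_0$ depends on the slopes at the equilibrium. The step sizes they allow can therefore be smaller than $\eta_0$ by an arbitrarily large factor (Remark \ref{rem:compare}). For a different planar map with an odd nonlinearity, the exact region of global stability was found with computer assistance in \cite{bg}. We borrow three known ideas: the relative entropy as an energy for bimatrix games \cite{hof,mmd}, enveloping by linear fractional maps \cite{cull}, and averaging \cite{svm}.

Section \ref{sec:model} recalls the model and puts it in a normal form. The stability theorems are proved in Section \ref{sec:analysis}. Section \ref{sec:counter} contains the counterexamples, and Section \ref{sec:concl} lists what remains open.

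\section{Fictitious Play with Time-Invariant Frequency Update}\label{sec:model}

\subsection{Static Games}

Player $i=1,2$ has a $2\times2$ payoff matrix $M_i=(m_i^{jk})$, where $j$ is her own action. She maximizes her expected payoff plus $\tau_i>0$ times the entropy of her mixed strategy. We keep the hypothesis of \cite{nab}.

\begin{assumption}\label{as}
$m_1^{11}<m_1^{21}$, $m_1^{12}>m_1^{22}$, $m_2^{11}>m_2^{21}$, and $m_2^{12}<m_2^{22}$.
\end{assumption}

Let $x$ and $y$ be the probabilities of the first action for the Attacker (player 1) and the Defender (player 2). With $\sigma(t)=1/(1+e^{-t})$, their best responses are $\sigma(-A(y-y^*))$ and $\sigma(B(x-x^*))$, where
\begin{align*}
A&=\frac{m_1^{21}-m_1^{11}+m_1^{12}-m_1^{22}}{\tau_1}, & y^*&=\frac{m_1^{12}-m_1^{22}}{\tau_1A},\\
B&=\frac{m_2^{11}-m_2^{21}+m_2^{22}-m_2^{12}}{\tau_2}, & x^*&=\frac{m_2^{22}-m_2^{12}}{\tau_2B}.
\end{align*}
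The games satisfying Assumption \ref{as} realize exactly the values $A,B>0$ and $x^*,y^*\in(0,1)$. There is a unique equilibrium $(\bar x,\bar y)\in(0,1)^2$ \cite[Proposition 1]{nab}. We put
\[
\kappa=AB\,\bar x(1-\bar x)\,\bar y(1-\bar y),\qquad
\eta_0=\frac{2}{1+\kappa},\qquad
\delta=\min\{\bar x,1-\bar x,\bar y,1-\bar y\}.
\]

\subsection{The Mean Dynamic}

Let $0<\eta<1$ and $\rho=1-\eta$. The mean dynamic of TIFU-FP on $[0,1]^2$ is
\begin{equation}\label{mean}
x_{k+1}=\rho x_k+\eta\,\sigma(-A(y_k-y^*)),\qquad
y_{k+1}=\rho y_k+\eta\,\sigma(B(x_k-x^*)).
\end{equation}
Its eigenvalues at the equilibrium are $\rho\pm i\eta\sqrt\kappa$. Hence the equilibrium is locally asymptotically stable for $\eta<\eta_0$ and unstable for $\eta>\eta_0$ \cite[Theorem 1]{nab}. We call it \emph{globally stable} if it is Lyapunov stable and attracts every point of $[0,1]^2$.

\subsection{A Normal Form}

For $p,\lambda\in[0,1]$ let
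\[
\varphi_{p,\lambda}(t)=\frac{e^{\lambda t}-1}{\lambda(1-p+pe^{\lambda t})},\qquad \varphi_{p,0}(t)=t.
\]
This function is smooth in $(t,p,\lambda)$. If $\sigma(w)=p$, then $\sigma(w+\lambda t)-p=p(1-p)\lambda\varphi_{p,\lambda}(t)$. Choose $\lambda_1,\lambda_2>0$ with $\max(\lambda_1,\lambda_2)=1$ and $\lambda_1^2/\lambda_2^2=A\bar y(1-\bar y)/(B\bar x(1-\bar x))$. In the coordinates $u=B(x-\bar x)/\lambda_2$, $v=A(y-\bar y)/\lambda_1$, the dynamic (\ref{mean}) is the map
\begin{equation}\label{T}
T(u,v)=\bigl(\rho u-hf(v),\ \rho v+hg(u)\bigr),\qquad
h=\eta\sqrt\kappa,\quad f=\varphi_{1-\bar x,\lambda_1},\quad g=\varphi_{\bar y,\lambda_2}.
\end{equation}
We define $s$ by $1-\rho^2=(1+s)h^2$, so that $\eta\le\eta_0$ if and only if $s\ge0$. We write $z=(u,v)$, and omitted arguments are always those of $f(v)$ and $g(u)$. Let $F$ and $G$ be the primitives of $f$ and $g$ that vanish at $0$. The convex function $H(z)=G(u)+F(v)$ is called the \emph{energy}.

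For $\varphi=\varphi_{p,\lambda}$, differentiation gives
\begin{equation}\label{ric0}
\varphi'=(1+(1-p)\lambda\varphi)(1-p\lambda\varphi)>0,\qquad |\varphi''|\le\varphi'.
\end{equation}
We write the first identity for $g$ and $f$ as
\begin{equation}\label{ric}
g'=1+cg-\mu g^2,\qquad f'=1+df-\nu f^2,
\end{equation}
where $(c,\mu)$ and $(d,\nu)$ are the corresponding values of $((1-2p)\lambda,\,p(1-p)\lambda^2)$. By (\ref{ric0}), $e^{-|t|}\le\varphi'(t)\le e^{|t|}$ and $\varphi'\le1+|\varphi|$. Integrating these bounds, with $\Phi(t)=\int_0^t\varphi$, we get
\begin{equation}\label{bounds}
|t|\le(1+|t|)|\varphi(t)|,\qquad |t|\le1+\Phi(t),\qquad |\varphi|\le1+2\Phi,\qquad \Phi(\pm1)\le1.
\end{equation}

The \emph{quarter turn} $(u,v)\mapsto(v,-u)$ transforms (\ref{T}) into a map of the same form, with $f$ in place of $g$ and $-g(-\,\cdot)$ in place of $f$. Note that $-\varphi_{p,\lambda}(-t)=\varphi_{1-p,\lambda}(t)$.

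Finally, let $\mathcal Q$ be the square $[0,1]^2$ in the new coordinates, and let $\cA=\bigcap_kT^k(\mathcal Q)$. This \emph{attractor} is compact, contains $0$, and satisfies $T(\cA)=\cA$. Each of its points therefore lies on a two-sided orbit in $\cA$. If $\cA=\{0\}$, then $T^k\to0$ uniformly on $\mathcal Q$, which together with continuity of $T$ gives global stability.

\section{Analysis}\label{sec:analysis}

\subsection{Extreme Values on the Attractor}

Let $t_1,t_2,t_3,t_4\ge0$ be the maxima of $u,v,-u,-v$ on $\cA$, with indices read modulo $4$. Put
\[
\tilde G(t)=\rho^2G(t)+(1-\rho^2)tg(t),\qquad \tilde F(t)=\rho^2F(t)+(1-\rho^2)tf(t),
\]
so that $G(t)\le\tilde G(t)\le tg(t)$, and likewise for $F$. Define
\begin{align*}
(w_1,w_2,w_3,w_4)&=\bigl(g(t_1),\,f(t_2),\,|g(-t_3)|,\,|f(-t_4)|\bigr),\\
(e_1,e_2,e_3,e_4)&=\bigl(\tilde G(t_1),\,\tilde F(t_2),\,\tilde G(-t_3),\,\tilde F(-t_4)\bigr).
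\end{align*}
The first proposition compares consecutive extremes, and the second compares opposite ones.

\begin{proposition}\label{prop:quad}
If $\cA\ne\{0\}$, then all $t_i$ are positive, and
\begin{equation}\label{quad}
h(e_{i+1}-e_i)+\eta\,t_it_{i+1}\le(1+\rho)h^2w_iw_{i+1},\qquad i=1,\dots,4.
\end{equation}
\end{proposition}

\begin{proof}
Write $U=t_1$ and $V=t_2$. Invariance of $\cA$ gives $V\le\rho V+hg(U)$, so $t_1=0$ implies $t_2=0$. By quarter turns, all $t_i$ are positive, and it suffices to prove (\ref{quad}) for $i=1$.

Take a backward orbit $(u_j,v_j)$ in $\cA$ ending at a point with $v=V$. Put $g_j=hg(u_j)$ and $f_j=hf(v_j)$. Suppose that $0<v_j\le v_{j+1}$. Then $g_j\ge\eta v_j$, so $u_j>0$. If also $v_{j-1}>0$, then $\rho u_{j-1}=u_j+f_{j-1}>u_j$, and
\[
\rho(v_j-v_{j-1})=(v_{j+1}-v_j)+(g_{j-1}-g_j)>0 .
\]
Thus, going backward from the maximum, $v$ decreases and $u$ grows geometrically for as long as $v$ is positive. Since $\cA$ is bounded, we can index the orbit so that, for some $n\ge1$,
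\[
v_0\le0<v_1\le\dots\le v_n=V,\qquad U\ge u_1\ge\dots\ge u_{n-1}>0 .
\]
Now redefine $v_0=0$ and $g_0=hg(U)$. Then $g_0\ge g_1\ge\dots\ge g_{n-1}>0$, and $v_{j+1}\le\rho v_j+g_j$ for $0\le j<n$. We claim that
\begin{equation}\label{layer}
V-\rho^2v_{b-1}\le(1+\rho)g_0+\sum_{j=b+1}^{n-1}\rho^{j-b+1}g_j,\qquad 1\le b\le n .
\end{equation}
For $b=n$ this follows by using $v_{n-1}\le V\le\rho v_{n-1}+g_0$ twice. For $b<n$, iteration and the rearrangement inequality give
\[
V\le\rho^{n-b+1}v_{b-1}+\sum_{j=b-1}^{n-1}\rho^{n-1-j}g_j
\le\rho^2v_{b-1}+\sum_{j=b-1}^{n-1}\rho^{j-b+1}g_j ,
\]
and we bound $g_{b-1}$ and $g_b$ by $g_0$.

Sum (\ref{layer}) with the nonnegative weights $\omega_1=f_1+\eta U$ and $\omega_b=f_b-f_{b-1}$, $2\le b\le n$. The left side becomes
\[
\eta UV+(1-\rho^2)Vf_n+\rho^2\sum_{b=1}^nf_b(v_b-v_{b-1})\ \ge\ \eta UV+he_2 ,
\]
since the last sum is an upper Riemann sum for $hF(V)$. The right side becomes
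\begin{equation}\label{right}
(1+\rho)g_0f_n+(1-\rho^2)Ug_0+\rho^2\sum_{j=2}^{n-1}g_j\sum_{b=1}^{j-1}\rho^{j-1-b}\omega_b .
\end{equation}
The double sum is empty if $n\le2$. Otherwise, the relations $u_1-u_2=\omega_1-\eta(U-u_1)$ and $u_j-u_{j+1}=\rho(u_{j-1}-u_j)+\omega_j$ show that the inner sum equals $u_{j-1}-u_j+\rho^{j-2}\eta(U-u_1)$. The double sum is then at most
\[
\sum_{j=2}^{n-1}g_j(u_{j-1}-u_j)+g_1(U-u_1)\le hG(U).
\]
So (\ref{right}) is at most $(1+\rho)h^2w_1w_2+he_1$, as required.
\end{proof}

For $\cA\neq\{0\}$, define
\[
L_g=\frac{t_1}{e_1}+\frac{t_3}{e_3},\quad N_g=\frac{w_1}{e_1}+\frac{w_3}{e_3},\quad
L_f=\frac{t_2}{e_2}+\frac{t_4}{e_4},\quad N_f=\frac{w_2}{e_2}+\frac{w_4}{e_4}.
\]
Divide (\ref{quad}) by $e_ie_{i+1}$ and sum over $i$. The first terms telescope and the others factor, which leaves
\begin{equation}\label{cyc}
\eta L_gL_f\le(1+\rho)h^2N_gN_f .
\end{equation}

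\begin{proposition}\label{prop:opp}
If $\cA\neq\{0\}$, then $N_g<L_g$ and $N_f<L_f$.
\end{proposition}

\begin{proof}
By (\ref{ric}) and the formula for $g$,
\[
t-g(t)+cG(t)=\mu\int_0^tg^2,\qquad
t-g(t)+\frac c2\,tg(t)=g(t)\Bigl(\frac{\lambda_2t}2\coth\frac{\lambda_2t}2-1\Bigr).
\]
For $t\ne0$ both expressions have the sign of $t$. Their sum with weights $\rho^2$ and $2(1-\rho^2)$ is $(2-\rho^2)(t-g(t))+c\tilde G(t)$. Taking $t=t_1$ and $t=-t_3$, we obtain
\[
\frac{t_1-w_1}{e_1}>-\frac c{2-\rho^2},\qquad \frac{t_3-w_3}{e_3}>\frac c{2-\rho^2}.
\]
Adding these gives $N_g<L_g$. The proof for $f$ is the same.
\end{proof}

\subsection{Global Stability in All Games}

\begin{theorem}\label{thm:all}
Under Assumption \ref{as}, the equilibrium of (\ref{mean}) is globally stable if $\eta(2-\eta)\kappa\le1$. In particular, it is globally stable if $\eta\le\eta_0/4$, and for all $\eta\in(0,1)$ if $\kappa\le1$.
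\end{theorem}

\begin{proof}
The hypothesis says that $(1+\rho)h^2\le\eta$. If $\cA\ne\{0\}$, then (\ref{cyc}) contradicts Proposition \ref{prop:opp}. For the last sentence, note that $\eta(2-\eta)\le\min(2\eta,1)$ and $\eta_0\kappa<2$.
\end{proof}

\subsection{The Change of Energy in One Step}

To reach $\eta_0$ itself we need a finer estimate. In this subsection the parameters of $f$ and $g$ range over $[0,1]^4$, while $s\in[0,3]$, $h\in[0,1/4]$, and $\rho=\sqrt{1-(1+s)h^2}$. Let
\[
X=(-f,g),\qquad \cL=X\cdot\nabla,\qquad Y=(f'g-u,\ g'f-v),
\]
so that $\cL H=0$. Define
\begin{align*}
\chi&=vg-uf+c\int_0^v(t+f(t))f(t)\,dt-d\int_0^u(t+g(t))g(t)\,dt,\\
R&=(\mu+\nu)f^2g^2+\mu\,vfg^2+\nu\,ugf^2\ \ge\ \mu f^2g^2 .
\end{align*}

\begin{proposition}\label{prop:step}
We have $\cL\chi=Y\cdot\nabla H+R$. The function $W_0=H-\frac h2\chi$ satisfies
\begin{equation}\label{step}
W_0\circ T-W_0=-\frac{h^2}2\bigl[R+s(ug+vf)\bigr]+h^3\cE ,
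\end{equation}
where $\cE$ is smooth in $z$ and all the parameters, and $\cE=O(|z|^3)$ at $z=0$.
\end{proposition}

\begin{proof}
Differentiation gives
\[
\cL\chi=g^2-vfg'+f^2-ugf'+cfg(v+f)+dfg(u+g),
\]
and substitution of (\ref{ric}) yields the first claim. Since $Tz-z=hX-\frac12(1+s)h^2z+O(h^4)$,
\[
H\circ T-H=\frac{h^2}2\bigl[Y\cdot\nabla H-s(ug+vf)\bigr]+O(h^3),\qquad
\chi\circ T-\chi=h\cL\chi+O(h^2).
\]
Taylor's theorem in $h$ now gives (\ref{step}) with a smooth $\cE$. Because $\chi=O(|z|^3)$, the left side of (\ref{step}) equals $\frac12(\rho^2+h^2-1)|z|^2=-\frac12sh^2|z|^2$ up to $O(|z|^3)$. So does the first term on the right, and hence $\cE=O(|z|^3)$.
\end{proof}

\subsection{Global Stability up to the Local Threshold}

\begin{theorem}\label{thm:exact}
There is an absolute constant $c_*>0$ with the following property. Under Assumption \ref{as}, if $\eta\le c_*\delta^2$, then the equilibrium of (\ref{mean}) is globally stable if and only if $\eta\le\eta_0$.
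\end{theorem}

\begin{proof}
The equilibrium is unstable for $\eta>\eta_0$, so let $s\ge0$. If $s>3$, then $\eta\kappa<1/2$ and Theorem \ref{thm:all} applies. We may thus assume $s\in[0,3]$, which gives $h^2/2\le\eta\le4h^2$. After quarter turns, $g=\varphi_{p,1}$ with $\delta\le p\le1/2$. Then
\[
\mu=p(1-p)\ge\delta/2,\qquad g>-2,\qquad |g|\le1/\mu,\qquad h^2\le8c_*\mu^2 .
\]
By the choice of $c_*$, the ratio $h/\mu$ is below any absolute constant we need. The letter $C$ denotes positive absolute constants that do not depend on $c_*$. Suppose that $\cA\ne\{0\}$, and let $E=\max_{\cA}H$.

\emph{Step 1: $E\le C/\mu$.} Inequality (\ref{cyc}) and $N_f<L_f$ give $L_g\le4N_g$. Since $e_3\le t_3w_3\le2t_3$, we have $L_g\ge1/2$. Hence $N_g\ge1/8$, and $\min(e_1,e_3)\le16/\mu$. One of $w_i,w_{i+1}$ is always a value of $|g|$, so (\ref{quad}) and (\ref{bounds}) give
\[
e_{i+1}\le e_i+\frac{2h}\mu(1+2e_i+2e_{i+1}).
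\]
Thus $e_{i+1}\le2e_i+1$ for all $i$, and $E\le e_1+e_2+e_3+e_4\le C/\mu$.

\emph{Step 2: $E<1$.} Suppose that $E\ge1$. By Step 1, $\epsilon=hE$ is small. We show that an orbit near the level $E$ loses energy in each revolution, by comparing two areas.

Let $\Omega=\{H\le E\}$ and $\Omega^*=\nabla H(\Omega)$, with areas $S$ and $S^*$. The derivative $w/(1+cw-\mu w^2)$ of $G\circ g^{-1}(w)$ is increasing, and likewise for $F\circ f^{-1}$. So $\Omega^*$ is convex, as is $\Omega$. For the intervals $I=\{G\le E\}$ and $J=\{F\le E\}$, convexity gives $\frac12(I\times J)\subset\Omega\subset I\times J$. On $\Omega$, (\ref{bounds}) gives
\begin{equation}\label{onOmega}
|u|\le2E,\qquad |g|\le3E,\qquad |u|\le3E|g|,\qquad u^2g'\le5E\,ug\le15E^2g^2,
\end{equation}
and the same holds for $v$ and $f$. In particular, $S\le4E|J|\le16E^2$.

The integral of $f$ over a vertical chord of $\Omega$ vanishes, because $F$ has the same value at both ends. The same is true of $g$ and horizontal chords. By (\ref{ric}),
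\[
S^*=\int_\Omega f'g'\le\int_\Omega g'=S-\mu\int_\Omega g^2 .
\]
By (\ref{ric0}), $g'\ge g/4$ while $0\le g\le1/(2p)$. Hence $g\ge\frac14\min(G,1/\mu)$ for $u>0$. Since $\Omega\supset\{G\le E/2\}\times\frac12J$ and $E\le C/\mu$,
\[
\int_\Omega g^2\ge\frac{|J|}2\int_{E/4}^{E/2}g\,dG\ge\frac{|J|E^2}C .
\]
We conclude that
\begin{equation}\label{gap}
S^*\le(1-\mu E/C)\,S .
\end{equation}

Next consider one step from $z\in\cA\setminus\{0\}$, and write $\Delta$ for increments along it. By (\ref{onOmega}), $|\Delta u|,|\Delta v|\le C\epsilon$. By (\ref{ric0}), $g'$ and $f'$ vary along the step by a factor of at most $e^{C\epsilon}$. Let $\alpha_g$ and $\alpha_f$ be their averages. The signed areas of the triangles $(0,z,Tz)$ and $(0,\nabla H(z),\nabla H(Tz))$ are
\begin{align*}
a&=\tfrac12(u\Delta v-v\Delta u)=\tfrac h2(ug+vf)>0,\\
a^*&=\tfrac12(g\Delta f-f\Delta g)=\tfrac h2(\alpha_fg^2+\alpha_gf^2)-\tfrac\eta2(\alpha_fgv-\alpha_gfu).
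\end{align*}
We claim that $\eta\alpha_f|gv|\le\frac h4(\alpha_fg^2+\alpha_gf^2)$. This is immediate if $|g|\ge16h|v|$. Otherwise $|g|\le32\epsilon$, so $\alpha_g\ge1/2$, while $\eta\alpha_f|gv|\le Ch^3v^2f'\le C\epsilon^2hf^2$. The same bound holds for $\eta\alpha_g|fu|$, and therefore $a^*>0$.

The numbers $1,|u|,|g|$ are at most $|I|$, the last because $\int_Ig'\le|I|$. Similarly $1,|v|,|f|\le|J|$. Using $g'\le1+|g|$ and $f'\le1+|f|$, we get
\begin{equation}\label{small}
a+a^*\le C\epsilon|I||J|\le C\epsilon S .
\end{equation}

Put $Q=\alpha_g(\Delta u)^2+\alpha_f(\Delta v)^2=\Delta u\Delta g+\Delta v\Delta f$. Taylor's formula gives $\Delta H\le-\eta(ug+vf)+\frac12e^{C\epsilon}Q$. By (\ref{T}) and (\ref{onOmega}),
\begin{align*}
Q&=2ha^*-\eta(\alpha_gu\Delta u+\alpha_fv\Delta v)\\
&\le2ha^*+hQ+\frac{\eta^2}{4h}(\alpha_gu^2+\alpha_fv^2)
\le2ha^*+hQ+C\epsilon\,\eta(ug+vf).
\end{align*}
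Since $h\le\epsilon$ and $\eta(ug+vf)\ge ha$, it follows that
\begin{equation}\label{dH}
\Delta H\le(1+C\epsilon)ha^*-(1-C\epsilon)ha .
\end{equation}

Now take a two-sided orbit $(z_j)$ in $\cA$ with $H(z_0)=E$. It avoids $0$, since $T0=0$ and $a>0$. At each step both $z_j$ and $\nabla H(z_j)$ turn counterclockwise by an angle in $(0,\pi)$. For $z_j$ the angle is bounded away from zero, because $ug+vf\ge|z|^2/(3E)$ and $|Tz|\le2|z|$. Call $k$ a \emph{passage} if $v_k\le0<v_{k+1}$. As $f(v)$ has the sign of $v$, these are exactly the steps at which either sequence passes the positive horizontal axis. The passages are unbounded in both directions.

Let $k<l$ be consecutive passages. The triangles $(0,\nabla H(z_j),\nabla H(z_{j+1}))$, $k<j<l$, lie in $\Omega^*$ and have disjoint interiors. With (\ref{small}) this gives
\begin{equation}\label{upper}
\sum_{j=k}^{l-1}a_j^*\le S^*+C\epsilon S .
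\end{equation}
By (\ref{dH}), the energy rises by at most $2hS\le32\epsilon E$ between any two times in $[k,l]$. In particular, the last passage $l\le0$ satisfies
\begin{equation}\label{high}
H(z_l)\ge(1-32\epsilon)E .
\end{equation}

Let $l$ be any passage satisfying (\ref{high}), and let $k$ be the preceding one. Then $H(z_j)\ge(1-64\epsilon)E$ for $k\le j\le l$. On each segment $[z_j,z_{j+1}]$ with $k\le j\le l$, convexity gives
\[
H\ge H(z_j)-\eta\bigl(u_jg(u_j)+v_jf(v_j)\bigr)\ge(1-C\epsilon)E .
\]
These segments meet every ray from $0$. So the triangles $(0,z_j,z_{j+1})$ cover $\{H\le(1-C\epsilon)E\}$, which contains $(1-C\epsilon)\Omega$. By (\ref{small}), $\sum_{j=k}^{l-1}a_j\ge(1-C\epsilon)S$. Combining this with (\ref{gap}), (\ref{dH}), and (\ref{upper}), we find
\[
H(z_l)-H(z_k)\le h(S^*-S+C\epsilon S)\le-hES\,(\mu/C-Ch)<0 .
\]
Thus $k$ also satisfies (\ref{high}). Repeating the argument, the energy grows by a fixed positive amount at each earlier passage. This contradicts $H\le E$ on $\cA$.

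\emph{Step 3: a Lyapunov function.} We now know that $\cA\subset\{H\le1\}\subset[-2,2]^2$. The parameters range over a compact set, so all estimates on this square are uniform. There $g/u$ and $f/v$ lie in $[1/C,C]$. For $\psi=uv(u^2-v^2)$ we have
\[
\cL\psi=u^3g+v^3f-3u^2vf-3uv^2g .
\]
Hence there is an absolute $\theta>0$ with $f^2g^2+\theta\cL\psi\ge|z|^4/C$.

Let $\Lambda=DT(0)$, and let $\cE_3$ be the cubic Taylor term of $\cE$ at $z=0$. As $h\to0$, the operator $P\mapsto(P\circ\Lambda-P)/h$ on cubic forms tends to $u\partial_v-v\partial_u$, whose eigenvalues are $\pm i$ and $\pm3i$. So for small $h$ there is a cubic form $P$, with coefficients bounded by $C$, such that $P\circ\Lambda-P=-h\cE_3$. Since $Tz-\Lambda z=O(h|z|^2)$,
\[
P\circ T-P=-h\cE_3+O(h|z|^4),\qquad \psi\circ T-\psi=h\cL\psi+O(h^2|z|^4).
\]
By (\ref{step}), the function $W=W_0-\frac12h\mu\theta\psi+h^2P$ satisfies
\[
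W\circ T-W\le-h^2(\mu/C-Ch)|z|^4,
\]
and $\mu/C-Ch>0$. As $W$ is bounded on $\cA$, every two-sided orbit in $\cA$ has $\sum_j|z_j|^4<\infty$. Then $W(z_j)$ is nonincreasing and tends to $0$ in both directions. So it is constant, which forces $z_j=0$. This contradicts $\cA\ne\{0\}$.
\end{proof}

\begin{corollary}\label{cor}
For all $M_1,M_2$ satisfying Assumption \ref{as} there is $\tau_0>0$ such that, for all $\tau_1,\tau_2\in(0,\tau_0]$ and all $\eta\in(0,1)$, the equilibrium of (\ref{mean}) is globally stable if and only if $\eta\le\eta_0$.
\end{corollary}

\begin{proof}
As $\max(\tau_1,\tau_2)\to0$, every limit point of $(\bar x,\bar y)$ is a Nash equilibrium of the game without entropy terms. The only one is $(x^*,y^*)\in(0,1)^2$. Hence $\delta$ has a positive limit and $\kappa\to\infty$. Eventually $\eta_0\le c_*\delta^2$, and Theorem \ref{thm:exact} covers all $\eta\le\eta_0$. For $\eta>\eta_0$ the equilibrium is unstable.
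\end{proof}

\begin{remark}\label{rem:compare}
The games considered here are equivalent to regularized zero-sum games with condition number $K=AB/16\ge\kappa$. In this notation, global convergence follows from \cite[Eq.\ (3.14)]{zz} for $\eta<1/K$, and from \cite[Theorem 3.4]{mmd} for $\eta\le1/(1+K)$. As the entropy weights vanish, the exact threshold in Corollary \ref{cor} exceeds these by a factor tending to $1/(8x^*(1-x^*)y^*(1-y^*))\ge2$. For $x^*=y^*=0.01$ this factor is about $1275$. The corollary also includes the endpoint $\eta=\eta_0$, which linearization does not decide.
\end{remark}

\section{Local Stability without Global Stability}\label{sec:counter}

\subsection{Games with Two Actions}

The order $\delta^2$ in Theorem \ref{thm:exact} cannot be improved.

\begin{theorem}\label{thm:counter}
There is an absolute constant $C_*$ with the following property. For every sufficiently small $\delta>0$, there are a game satisfying Assumption \ref{as} with $\bar x=\bar y=\delta$ and a step size $\eta<\eta_0$ with $\eta\le C_*\delta^2$, such that no trajectory of (\ref{mean}) starting from a pair of pure actions converges to the equilibrium.
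\end{theorem}

\begin{proof}
We show that $\cE$ can have a positive average along a level curve of the energy, and then turn that curve into a barrier.

\emph{Step 1: the average of $\cE$.} In Proposition \ref{prop:step} take $g=\varphi_{0,\lambda}$ and $f=\varphi_{1,1}=1-e^{-v}$. Then $c=\lambda$, $d=-1$, and $\mu=\nu=0$, so that
\[
g'=1+cg,\quad f'=1+df,\quad g=u+cG,\quad f=v+dF,\quad \cL\chi=Y\cdot\nabla H .
\]
Let $\cE_0$ be the value of $\cE$ at $h=s=0$. Expand $W_0\circ T-W_0$ to third order in $h$, using $Tz-z=hX-\frac12h^2z+O(h^4)$ and $D^2\chi(X,X)=\cL^2\chi+(Y+z)\cdot\nabla\chi$. The result is
\begin{equation}\label{E0}
\cE_0=\tfrac12(ug'f-vf'g)+\tfrac16(f''g^3-g''f^3)-\tfrac14(\cL^2\chi+Y\cdot\nabla\chi).
\end{equation}

For $E>0$ let $\Omega=\{H\le E\}$. Its boundary is a closed orbit of $X$, and $\oint$ denotes the time integral over one period. We have $\oint\cL\phi=0$ for smooth functions $\phi$, and $\oint Z\cdot\nabla H=\int_\Omega\dv Z$ for smooth vector fields $Z$. Integration along chords gives $\int_\Omega g(u)\phi(v)=\int_\Omega f(v)\phi(u)=0$ for every continuous $\phi$ of one variable. Integration by parts gives $\int_\Omega g\phi=\int_\Omega(E-H)\partial_u\phi$, and likewise for $f$. Also $\int_\Omega(E-H)g=-\frac12\int_\Omega\partial_u(E-H)^2=0$, and likewise for $f$. Therefore
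\[
\int_\Omega ug=\int_\Omega vf=\int_\Omega g^2=\int_\Omega f^2=I_0,\qquad\text{where } I_0=\int_\Omega(E-H).
\]

The terms $ug'f$, $vf'g$, and $\cL^2\chi$ in (\ref{E0}) have the form $\cL\phi$ and contribute nothing. Moreover,
\[
\oint(f''g^3-g''f^3)=2\int_\Omega f'g'(dg-cf)=2(dc-cd)I_0=0 .
\]
For every $E$ we have $\int_\Omega\dv(\chi Y)=\oint\chi\cL\chi=0$. Differentiating in $E$ with the coarea formula gives $\oint\dv(\chi Y)=0$. With $\zeta=cf-du$, we have $\dv Y=2(f'g'-1)=2\cL\zeta$. Hence
\[
\oint\cE_0=-\frac14\oint Y\cdot\nabla\chi=\frac12\oint\chi\cL\zeta=-\frac12\oint\zeta\cL\chi=-\frac12\int_\Omega\dv(\zeta Y).
\]
Here
\[
\dv(\zeta Y)=-d(f'g-u)+cf'(g'f-v)+2(cf-du)(f'g'-1).
\]
The first term integrates to $d\int_\Omega u=-cd\int_\Omega G$. The second integrates to $c\int_\Omega(1+df)(f-v)=cd\int_\Omega F$. The third integrates to $2(cd-dc)I_0=0$. Since $cd=-\lambda$,
\begin{equation}\label{avg}
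\oint\cE_0=\frac\lambda2\int_\Omega(F-G).
\end{equation}

\emph{Step 2: the sign.} At $\lambda=0$ we have $G=ug/2=u^2/2$, so $\int_\Omega(F-G)=\int_\Omega(F-vf/2)$. Let $E\to\infty$. For $v\ge0$ we have $F\le v$ and $F-vf/2\ge v/2-1$. The rectangle $\{|u|\le\sqrt E,\ E/4\le v\le E/2\}$ therefore lies in $\Omega$ and contributes at least $(E/8-1)E^{3/2}/2$. The rest of $\Omega\cap\{v\ge0\}$ contributes at least $-O(E^{3/2})$. On $\Omega\cap\{v<0\}$ we have $|v|=O(\log E)$ and $|f|=O(E)$, so this part contributes $O(E^{3/2}\log^2E)$. The integral is thus positive for a large $E$, which we fix. By continuity we can also fix $\lambda\in(0,1)$ for which (\ref{avg}) is positive.

\emph{Step 3: a barrier.} Write $H_0$ and $\cL_0$ for $H$ and $\cL$ with the functions just chosen. On the closed orbit $\{H_0=E\}$, choose $P$ so that $\cE_0+\cL_0P$ equals the time average of $\cE_0$, and extend $P$ smoothly to the plane. For some $\xi>0$ we then have $\cE_0+\cL_0P\ge\xi$ on the annulus $\{|H_0-E|\le\xi\}$.

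Now take $g=\varphi_{\delta,\lambda}$, $f=\varphi_{1-\delta,1}$, $s=\delta$, and $h=\delta/\theta$, where $0<\theta\le1$. Let $W=W_0+h^2P$, with $W_0$ formed from these new functions. On compact sets, $W=H_0+O(h)$ and $R+s(ug+vf)=O(\theta h)$. By (\ref{step}),
\[
W\circ T-W=h^3\bigl[\cE_0+\cL_0P+O(\theta)+O(h)\bigr].
\]
Fix $\theta$ so small that this is positive on the annulus for all small $h$.

The set $D=\{H_0\le E+\xi,\ W<E\}$ is a neighborhood of $0$, bounded uniformly in $h$. We claim that $Tz\in D$ implies $z\in D$. The vector $Tz/\rho-z$ is orthogonal to $\nabla H(z)$, so convexity gives $H(z)\le H(Tz/\rho)$. By (\ref{bounds}), $z$ lies in a fixed compact set. Hence $H_0(z)=W(Tz)+O(h)\le E+\xi$. If $H_0(z)<E-\xi$, then $W(z)<E$. Otherwise $z$ is in the annulus, and $W(z)<W(Tz)<E$. This proves the claim, so an orbit starting outside $D$ never enters it.

\emph{Step 4: the game.} Let $\eta=1-\sqrt{1-(1+s)h^2}$, so that $\eta\le2h^2=2\delta^2/\theta^2$. Put $\ell=\log((1-\delta)/\delta)$ and
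\[
A=\frac h{\lambda\eta\delta(1-\delta)},\qquad B=\lambda^2A,\qquad x^*=\delta+\frac\ell B,\qquad y^*=\delta-\frac\ell A .
\]
Both $\ell/A$ and $\ell/B$ are $O(\delta^2\log(1/\delta))$, so $x^*,y^*\in(0,1)$ and Assumption \ref{as} holds. The equilibrium is $(\delta,\delta)$. The normal form has $\lambda_1=1$ and $\lambda_2=\lambda$, and it is the map of Step 3. Since $s>0$, we have $\eta<\eta_0$. A pair of pure actions has $|v|\ge A\delta\ge1/(2h)$, so it lies outside $D$ for small $\delta$.
\end{proof}

\subsection{Games with Three Actions}

Theorem \ref{thm:all} has no analogue for larger games, whatever constant replaces $1/4$.

\begin{proposition}\label{prop:three}
For every $\eta\in(0,1)$ there are a $2\times3$ zero-sum game and weights $\tau_1=\tau_2>0$ such that the equilibrium is locally asymptotically stable for all step sizes in $(0,1)$, but the mean dynamic with step size $\eta$ has an attracting orbit of period four.
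\end{proposition}

\begin{proof}
Let $\gamma=\eta^2/2$, $\tau_1=\tau_2=\tau$, and
\[
M_1=-M_2^T=\begin{pmatrix}-1&1&-\gamma\\ 1&-1&-\gamma\end{pmatrix}.
\]
Let $u$ and $v$ be the differences between the estimated frequencies of the first two actions, for players 1 and 2 respectively. With soft-max responses they evolve by
\[
(u,v)\mapsto\Bigl(\rho u-\eta\tanh\frac v\tau,\ \ \rho v+\eta\,\frac{2\sinh(u/\tau)}{2\cosh(u/\tau)+e^{\gamma/\tau}}\Bigr).
\]
The frequency of the third action is driven by $u$, has multiplier $\rho$, and does not feed back. The only fixed point has $u=v=0$. Its eigenvalues are $\rho$ and $\rho\pm i\eta\sqrt{\kappa_\tau}$, where $\kappa_\tau=2\tau^{-2}/(2+e^{\gamma/\tau})$. For small $\tau$ we have $\kappa_\tau<1$, which gives local asymptotic stability for every step size.

As $\tau\to0$, the map converges in $C^1$ on compact subsets of $\{|u|>\gamma,\ v\ne0\}$ to
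\[
(u,v)\mapsto(\rho u-\eta\operatorname{sgn}v,\ \rho v+\eta\operatorname{sgn}u).
\]
This limit commutes with quarter turns and sends $(u_0,v_0)=\eta(1+\rho,\,1-\rho)/(1+\rho^2)$ to $(-v_0,u_0)$. Since $u_0>v_0>\gamma$, it has an orbit of period four in that region, and the derivative of its fourth iterate there is $\rho^4$ times the identity. By the contraction mapping theorem, an attracting orbit of period four persists for small $\tau$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the local threshold of \cite{nab} determines global stability of the mean dynamic within a factor of four in every game satisfying Assumption \ref{as}. It does so exactly for $\eta\le c_*\delta^2$, and hence in every fixed game with small entropy weights. Neither the order $\delta^2$ nor the restriction to two actions can be relaxed.

We have not computed $c_*$, and the factor four is probably not optimal. For moderate entropy weights and nearly balanced equilibria, such as the numerical example of \cite{nab}, the bound of \cite{zz} can exceed that of Theorem \ref{thm:all}, and we do not determine the exact global threshold. The behavior of the sampled process near $\eta_0$ is also left for future work.

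\end{document}
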